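# On the Exact Robustness of Latent-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-based watermarks are read by inverting a diffusion sampler. Yeh, Yu, Tsai and Lu bound the resulting detection error from above by a product of Lipschitz constants. Such a bound can certify that a watermark survives, but it cannot show that the watermark fails. We prove a matching converse for DDIM with any number of steps, without log-concavity. Consider a Gaussian watermark on $m$ coordinates with a standard detection threshold $R$, and suppose that generated images can be compressed to $\Lambda=o(m)$ nats at the sampler's final noise level $1/L$. Then the smallest perturbation that removes the watermark has norm $(1+O_P(\Lambda/m))R/L$, and the order of the error term is optimal. The reason is that the initial noise equals the rescaled compression residual of the image, up to mean squared error $9\Lambda$. We also treat secret masks and fixed patterns. Finally, for arbitrary pipelines, we bound robustness by twice the distortion achievable with half a bit per watermark coordinate. Both constants are sharp.

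## 1 Introduction

### 1.1 Background

Tree-Ring [2], RingID [3] and Gaussian Shading [4] mark a generated image by placing a pattern in the initial noise of the DDIM sampler [5]. The detector inverts the sampler and compares the result with the pattern. Robustness therefore depends on how far the inverted noise moves when the image is perturbed.

### 1.2 Motivation

Yeh et al. [1, Theorem 3.5] study this question through the Lipschitz constants $L_{\mathbf F}$, $L_{\mathbf F^{-1}}$ and $L_{\mathcal T}$ of generation, extraction and an image transformation $\mathcal T$. Suppose that the embedded pattern is within $r$ of the reference $w$, and that $\mathcal T$ moves images by at most $L_{\mathbf F}r$. They show that the extracted pattern $\hat w'$ satisfies
$$\|w-\hat w'\|\le L_{\mathbf F^{-1}}(1+L_{\mathcal T})L_{\mathbf F}\,r. \tag{1}$$

Their estimate of $L_{\mathbf F}$ uses log-concavity [1, proof of Proposition B.1]. More importantly, Eq. (1) is only an upper bound. To limit robustness, one must show that inversion stretches a perturbation of finite size, at a typical image, inside the watermark's mask. This does not follow from a large Lipschitz constant.

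We make four contributions:

1. We prove that the initial noise of DDIM can be recovered, and overwritten, using any sufficiently good lossy compression of the image (Theorem 3.1).
2. We replace Eq. (1) by matching upper and lower bounds, attained by explicit attacks (Theorem 3.3, the main result).
3. We determine the robustness of secret masks and give two-sided bounds for every fixed pattern (Corollary 3.4 and Theorem 3.5).
4. We prove a sharp limit that assumes nothing about the sampler. For randomly rotated keys, it covers every scale-invariant decision rule (Theorem 3.7).

## 2 Related Work

The closest work is [1], whose model and inversion constant $L$ we use. Other analyses do not determine how inversion responds to a perturbation. Gesny and Giboulot [6] measure this response empirically, and the guarantees of Lee and Chang [7] concern distortion of the latent itself. Jeon et al. [8] compute capacities under regeneration in a Gaussian model. Lee et al. [9] use rate–distortion theory to study forgery with a mismatched model.

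Provable removal results require the watermarked image or distribution to be close to an unwatermarked one [10, 11], assume quality and perturbation oracles [12], or concern symbol corruptions [13]. They do not give the removal radius of DDIM inversion. Yang et al. [14] found experimentally that subtracting an estimated pattern removes Tree-Ring. The subtraction attack is their idea. We prove that it is asymptotically optimal for Gaussian patterns.

The continuous limit of DDIM is the heat-flow map of Kim and Milman [15], whose Lipschitz properties are studied in [16]. Our entropy argument adapts the interpolation and transport methods of McCann [17] and Talagrand [18]. DDIM is generally not an optimal transport map, so it needs a different determinant inequality (Lemma B.2).

## 3 Exact Robustness in Latent-Based Watermarking

Sec. 3.1 fixes the model. Sec. 3.2 identifies what the inverse process recovers, and Sec. 3.3 derives the maximum tolerated perturbation. Sec. 3.4 drops the assumptions on the sampler. All proofs are in Sec. C of the Appendix.

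### 3.1 Notation

Norms are Euclidean unless stated otherwise, logarithms are natural, and $\gamma=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^n$. The data $X$ have an arbitrary distribution $\mu$, and $\xi\sim\gamma$ denotes independent noise. For a schedule $1>\bar\alpha_0>\dots>\bar\alpha_T>0$, the MMSE denoiser and the DDIM step are
$$D_t(x)=\mathbb E\big[X\mid \sqrt{\bar\alpha_t}X+\sqrt{1-\bar\alpha_t}\,\xi=x\big],$$
$$x_{t-1}=\sqrt{\bar\alpha_{t-1}}D_t(x_t)+\sqrt{\frac{1-\bar\alpha_{t-1}}{1-\bar\alpha_t}}\big(x_t-\sqrt{\bar\alpha_t}D_t(x_t)\big).$$
The reverse process $f$ maps the latent $y=x_T$ to the image $x_0$. Put
$$s_t=\sqrt{\frac{\bar\alpha_t}{1-\bar\alpha_t}},\qquad L=\sqrt{\frac{1-\bar\alpha_T}{1-\bar\alpha_0}}.$$
The map $f$ is a bijection and $f^{-1}$ is $L$-Lipschitz [1]. Neither fact needs log-concavity (Lemma B.1).

A *mask* is an orthogonal projection $M$ of rank $m$, for example onto a ring of Fourier modes. The embedded pattern is $w=My$, and the extractor is $\hat w(x)=Mf^{-1}(x)$. The detector accepts $x$ if $\|\hat w(x)-w\|\le R$. The *removal radius* is
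$$\rho=\inf\{\|\delta\|:\ \|\hat w(x_0+\delta)-w\|>R\}.$$

Unless stated otherwise the pattern is Gaussian, so that $y\sim\gamma$, and probabilities include the draw of the pattern. Since $\|w-M\xi\|^2/m\to2$, a fixed false positive rate (FPR) corresponds to $R/\sqrt m\to\sqrt2$. A smaller FPR requires a smaller $R$.

### 3.2 The Inverse Process and the Compression Residual

A *compression* is any random vector $V$ jointly distributed with $x_0$. Its *residual* and *rate* are
$$\tilde y=L(x_0-V),\qquad \Lambda=\mathrm{MI}(V;x_0)+\tfrac12\big(\mathbb E\|\tilde y\|^2-n\big)_+ , \tag{2}$$
where MI is mutual information. For example, a codec with $e^H$ codewords and mean squared error $1/L^2$ per coordinate has $\Lambda\le H$. The results below hold for every compression of finite rate.

**Theorem 3.1.** *For every data distribution and every schedule,*
$$\mathbb E\|\tilde y-y\|^2\le9\Lambda. \tag{3}$$
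*Moreover, if $y^*\sim\gamma$ is conditionally independent of $V$ given $y$, then*
$$\mathbb E\big\|f^{-1}(V+y^*/L)-y^*\big\|^2\le75\Lambda. \tag{4}$$

These errors should be compared with $\mathbb E\|y\|^2=n$. When $\Lambda=o(n)$, a codec is enough to read the latent and to replace it by another Gaussian latent. The rate can also be bounded in terms of the data alone.

**Proposition 3.2.** *Let $\mu$ be supported on a bounded set $K$.*

*(a) For every schedule, some compression has $\Lambda\le CL\,\mathbb E\sup_{x\in K}\langle x,\xi\rangle$, where $C$ is an absolute constant.*

*(b) Fix $\mu$ and $\bar\alpha_0$, and let $s_T\to0$ and $\max_t(s_{t-1}-s_t)\to0$. If $N$ balls of radius $1/s_0$ cover $K$, there are compressions with*
$$\Lambda\to\mathrm{MI}(X;s_0X+\xi)\le\log N+\tfrac12.$$

Thus, if the covering numbers of $K$ grow like $\epsilon^{-k}$, fine schedules have rate of order at most $k\log s_0$, whatever the ambient dimension.

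### 3.3 Exact Maximum Perturbation on Image

Every perturbation satisfies $\|\hat w(x_0+\delta)-w\|\le L\|\delta\|$. Our main theorem shows that two explicit perturbations nearly attain this bound, at all relevant sizes simultaneously. One subtracts the pattern from the image. The other subtracts the masked compression residual and does not need the pattern.

**Theorem 3.3.** *Fix any data distribution, schedule and mask, and let $a=w$ or $a=M\tilde y$. On an extension of the probability space there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le230\Lambda$ and the following property. Whenever $a\ne0$, every perturbation $\delta=-ca/L$ with $0\le c\le3/2$ satisfies*
$$L\|\delta\|-\frac{\Xi}{\|a\|}\ \le\ \|\hat w(x_0+\delta)-w\|\ \le\ L\|\delta\|. \tag{5}$$
*Consequently, along any sequence of models with $m\to\infty$, $\Lambda=o(m)$ and $R/\sqrt m\to\theta\in(0,3/2)$,*
$$\rho=\frac RL\Big(1+O_P\Big(\frac\Lambda m\Big)\Big). \tag{6}$$

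The constants do not depend on $n$, $T$, $L$ or the orientation of the mask. Sec. 4 shows that the error $\Lambda/m$ has the optimal order and that the hypothesis $\Lambda=o(m)$ cannot be weakened.

A secret mask multiplies the radius by $\sqrt{n/m}$. In this case the converse needs only $\Lambda=o(n)$.

**Corollary 3.4.** *Let $M$ be a uniformly random projection of rank $m\to\infty$, and let $R/\sqrt m\to\theta\in(0,3/2)$. Consider attacks for which $(y,V,\delta)$ is independent of $M$. The following hold with probability tending to one.*

*(a) For fixed $c<\theta$, the watermark survives any given attack with $\|\delta\|\le c\sqrt n/L$.*

*(b) If $\Lambda=o(n)$ and $\theta<c\le3/2$, the attack $\delta=-c(x_0-V)$ has norm $(c+o(1))\sqrt n/L$ and removes the watermark.*

Designed patterns, such as those of RingID, are not Gaussian. For them we have a bound that holds for every pattern and every image.

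**Theorem 3.5.** *Let $\mu$ be supported on a bounded set $K$. Put $b=\mathbb E\sup_{x\in K}\langle x,\omega\rangle$, where $\omega$ is uniform on the unit sphere of $\operatorname{range}M$. For every schedule, every $x_0$ and every reference $w\in\operatorname{range}M$ with $\|\hat w(x_0)-w\|\le r\le R$,*
$$\frac{R-r}{L}\le\rho\le\frac RL+b.$$

For instance, $N$ points of norm at most $B$ have $b\le B\sqrt{2\log N/m}$.

**Remark 3.6.** Suppose that images pass through a decoder $\mathcal G$ and an encoder $\mathcal E$ with $\mathcal E\circ\mathcal G=\mathrm{id}$, as in [1]. The removal radius in pixel space then lies between $\rho/L_{\mathcal E}$ and $L_{\mathcal G}\rho$, where $L_{\mathcal E}$ and $L_{\mathcal G}$ are their Lipschitz constants.

### 3.4 Effects of the Pipeline and the Decision Rule

We now allow learned networks, guidance and approximate inversion. Let $w\in\mathbb R^m$ be a random pattern, with $m\ge2$. Let $\mathbf I$ be a random image generated from $w$, in a finite-dimensional space with any norm, and measure $\rho$ in that norm. Let $\hat w$ be any continuous extractor with $\|\hat w(\mathbf I)-w\|\le r$ almost surely.

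A *rotated scheme* draws a key $k$, a pattern $w^\circ\ne0$ depending on $k$, and an independent uniform orthogonal matrix $U$. It embeds $w=Uw^\circ$, and the image depends on $(k,w^\circ,U)$ only through $w$. It accepts when $\hat w\ne0$ and $U^\top\hat w/\|\hat w\|\in A_k$. Here $A_k$ is any subset of the unit sphere of normalized measure at most $p_0$, the FPR.

**Theorem 3.7.** *Suppose that $N$ fixed balls of radius $d$ contain $\mathbf I$ with probability at least $1-\eta$. Let $0<\epsilon<1$.*

*(a) If $w$ is standard Gaussian, then*
$$\mathbb P(\rho>2d)\le\eta+e^{-\epsilon^2m/4}+N\Big(\frac{e^{\epsilon}(R+r)^2}{4m}\Big)^{m/2}.$$

*(b) For a rotated scheme with $r=0$, there is an attack of size at most $2d$ after which the acceptance probability is at most*
$$p_0+\eta+e^{-\epsilon^2m/2}+N\Big(\frac{1+\epsilon}{2}\Big)^{(m-1)/2}.$$
*The attack uses the extractor, but not $k$, $U$ or the sets $A_k$.*

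**Finding 3.8.** Take $r=0$, $R\le\sqrt{2m}$ and $N\le2^{(1/2-\epsilon)m}$. The last two terms of each bound are then exponentially small in $m$. Robustness is therefore at most twice the distortion achievable with just under half a bit per watermark coordinate.

***Design Guideline.*** A designer who needs a radius larger than $2d$ should first check that the outputs cannot be compressed to distortion $d$ below that rate. If the outputs are highly compressible even at noise level $1/L$, no choice of a public mask of given rank improves the leading term $R/L$. Keeping the mask secret gains the factor $\sqrt{n/m}$ against single-image attacks, and no more.

## 4 Examples

We test the bounds on a model that can be solved exactly. For $\mu=\mathcal N(0,\sigma^2M)$, every step is linear and
$$Lf=(\mathrm{Id}-M)+\lambda M,\qquad \lambda=\prod_{t=1}^T\frac{1+s_{t-1}s_t\sigma^2}{1+s_t^2\sigma^2}.$$
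Hence $\rho=\lambda R/L$. As $\sigma$ varies, $\lambda$ takes every value in $[1,s_0/s_T)$.

### 4.1 Effects of the Rate $\Lambda$

The vector $Lx_0$ has covariance $\mathrm{Id}+(\lambda^2-1)M$. We can therefore write $Lx_0=LV+\xi$ with $V$ Gaussian and independent of $\xi$, which gives $\Lambda=m\log\lambda$. By (A1) in the Appendix, no compression has a smaller rate. Thus
$$\rho=\frac RL\,e^{\Lambda/m}.$$
So the error in Eq. (6) has the optimal order, and $\rho\sim R/L$ fails here unless $\Lambda=o(m)$.

For $M=\mathrm{Id}$ and $\sigma>0$, inversion stretches every perturbation by exactly $L/\lambda<L$. The expansion by at least $L$ asserted in the proof of [1, Theorem 3.3] therefore does not hold for general data.

### 4.2 Sharpness of the Half-Bit Limit

Take $M=\mathrm{Id}$, $r=0$ and $R=\sqrt{2n}$. For $0<\kappa<1$, a union of $\kappa^{-n+o(n)}$ balls of radius $d=\kappa\lambda\sqrt n/L$ contains $x_0$ with probability tending to one, by (A5). At $\kappa=1/\sqrt2$, this is half a bit per coordinate and $2d=\rho$ exactly. Letting $\kappa$ approach $1/\sqrt2$ from above shows that the factor $2$ in Finding 3.8 cannot be lowered. Taking $\kappa<1/\sqrt2$ shows that the half bit cannot be raised.

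## 5 Conclusion and Limitations

We have turned the one-sided estimate of [1] into an asymptotically exact removal radius for compressible outputs, and proved a sharp limit for general pipelines.

Secs. 3.2 and 3.3 assume exact MMSE denoisers and exact inversion, as [1] does, and use the Euclidean norm. Their numerical constants are not optimized. We have not measured $\Lambda$ for deployed models, and it may be large for autoencoder latents, which are already compressed. The attacks in Theorem 3.7 need not be efficient. All results concern detectors that decide from the extracted pattern.

# Appendix

## A Background

We use the following known facts. Differential entropy is denoted by $h$.

**(A1)** For a random vector $W$ in $\mathbb R^n$, $h(W\mid V)\le h(\gamma)+\frac12(\mathbb E\|W\|^2-n)$. This is the nonnegativity of relative entropy with respect to $\gamma$.

**(A2)** Talagrand's inequality [18] states that $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. Optimal couplings can be chosen measurably in a parameter [19, Corollary 5.22].

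**(A3)** By Sudakov's inequality [20], a bounded set $S$ has an $\epsilon$-net, contained in $S$, whose log-cardinality is at most $C\epsilon^{-2}(\mathbb E\sup_{x\in S}\langle x,\xi\rangle)^2$.

**(A4)** A closed set of diameter $D$ has at most the volume of a ball of radius $D/2$. This isodiametric inequality holds in $\mathbb R^m$, and on the unit sphere when $D<\pi$ [21]. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. A cap of $S^{m-1}$ with angular radius $\varphi\le\pi/2$ has normalized measure at most $\sin^{m-1}\varphi$.

**(A5)** For fixed $0<\kappa<1$, a ball of radius $1+o(1)$ in $\mathbb R^n$ can be covered by $\kappa^{-n+o(n)}$ balls of radius $\kappa$ [22].

**(A6)** For $0<\epsilon<1$, $\mathbb P(\chi_m^2\le(1-\epsilon)m)\le e^{-\epsilon^2m/4}$. A coordinate of a uniform point of $S^{m-1}$ is below $-\epsilon$ with probability at most $e^{-\epsilon^2m/2}$.

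## B Jacobian Bounds of the DDIM Inverse Process (Prerequisite of Sec. C)

Put $c_t=\sqrt{(1-\bar\alpha_T)/(1-\bar\alpha_t)}$ and $z_t=c_tx_t$. Then $z_T=y$, $z_0=Lx_0$, and the DDIM step becomes
$$z_{t-1}=z_t+\tau_tD_t(z_t/c_t),\qquad \tau_t=\sqrt{1-\bar\alpha_T}\,(s_{t-1}-s_t)>0. \tag{7}$$
Note that $\tau:=\sum_t\tau_t\le L$. Write $g=Lf$ and $\Psi=g^{-1}$, so that $f^{-1}(x)=\Psi(Lx)$. Let $\|\cdot\|_*$ be the nuclear norm.

**Lemma B.1.** *The map $g$ is a diffeomorphism and $\Psi$ is 1-Lipschitz. At every point, $J=\nabla\Psi$ has positive determinant and*
$$\|\mathrm{Id}-J\|_*\le-\log\det J.$$

*Proof.* The Gaussian likelihood gives the posterior finite moments of all orders, so $D_t$ is smooth. Differentiating gives
$$\nabla D_t=\frac{\sqrt{\bar\alpha_t}}{1-\bar\alpha_t}\mathrm{Cov}(X\mid x_t)\succeq0.$$
Each step (7) is therefore the gradient of a smooth 1-strongly convex function, and hence a diffeomorphism. The Jacobian $A_t$ of its inverse is symmetric, with $0\prec A_t\preceq\mathrm{Id}$. Thus $J=A_T\cdots A_1$ has positive determinant and operator norm at most one.

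Next, $\mathrm{Id}-J=\sum_t(\mathrm{Id}-A_t)A_{t-1}\cdots A_1$. Using $1-u\le-\log u$ on each eigenvalue,
$$\|\mathrm{Id}-J\|_*\le\sum_t\operatorname{tr}(\mathrm{Id}-A_t)\le-\sum_t\log\det A_t=-\log\det J.\qquad\square$$

**Lemma B.2.** *The map $\Theta(y)=\frac23g(y)+\frac13y$ is injective, and $\det\nabla\Theta\ge1$ everywhere.*

*Proof.* Since $g$ does not decrease distances, $\|\Theta(y)-\Theta(y')\|\ge\frac13\|y-y'\|$.

Let $J=\nabla\Psi(g(y))$ and $J_u=(1-u)\mathrm{Id}+uJ$. For $0\le u\le\frac13$, the singular values of $J_u$ are at least $1-2u\ge\frac13$. Hence $\det J_u>0$ and
$$\Big|\frac{d}{du}\log\det J_u\Big|=\big|\operatorname{tr}\big(J_u^{-1}(\mathrm{Id}-J)\big)\big|\le3\|\mathrm{Id}-J\|_*.$$
Integrating and applying Lemma B.1 gives $\det J_{1/3}\ge\det J$. Finally, $\nabla\Theta=J^{-1}J_{1/3}$. $\square$

## C Proofs of Theorems and Lemmas

Write $\Lambda=\iota+\Delta$ for the two terms of Eq. (2). Since $f$ is a bijection, $\iota=\mathrm{MI}(V;y)$. Put
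$$z=g(y),\qquad e=\tilde y-y=z-LV-y,\qquad \varepsilon^2=\mathbb E\|e\|^2.$$
The first lemma approximates any Gaussian target by a latent whose image has the same compression.

**Lemma C.1.** *Let $y^*$ be as in Theorem 3.1. On an extension of the probability space there is $y'$ such that $(V,y')$ has the law of $(V,y)$ and $\mathbb E\|y'-y^*\|^2\le8\iota$.*

*Proof.* Let $\nu_V$ and $\nu_V^*$ be the laws of $y$ and $y^*$ given $V$. Both vectors have marginal law $\gamma$. Hence $\mathbb E\,\mathrm{KL}(\nu_V\|\gamma)=\iota$, and data processing gives $\mathbb E\,\mathrm{KL}(\nu_V^*\|\gamma)=\mathrm{MI}(V;y^*)\le\iota$. By (A2) and the triangle inequality, $\mathbb E\,W_2^2(\nu_V,\nu_V^*)\le8\iota$. Draw $y'$ given $(V,y^*)$ from an optimal coupling. $\square$

For such a $y'$, put $z'=g(y')$, $e'=z'-LV-y'$ and $\zeta=y'-y^*$. Then $(y',e')$ has the law of $(y,e)$.

**Proof of Theorem 3.1.** Let
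$$W=\Theta(y)-\tfrac23LV=\tfrac23\tilde y+\tfrac13y.$$
By Lemma B.2 and the change of variables formula,
$$h(W\mid V)\ge h(y\mid V)=h(\gamma)-\iota.$$
So (A1) gives $\mathbb E\|W\|^2\ge n-2\iota$. On the other hand,
$$\mathbb E\|W\|^2=\tfrac23\mathbb E\|\tilde y\|^2+\tfrac13n-\tfrac29\varepsilon^2\le n+\tfrac43\Delta-\tfrac29\varepsilon^2.$$
Hence $\varepsilon^2\le9\iota+6\Delta\le9\Lambda$, which is Eq. (3).

For Eq. (4), apply Lemma C.1. We have $z'-(LV+y^*)=e'+\zeta$ and $\Psi(z')=y^*+\zeta$. Since $\Psi$ is 1-Lipschitz,
$$\|\Psi(LV+y^*)-y^*\|\le\|e'\|+2\|\zeta\|.$$
The right side has second moment at most $(3+2\sqrt8)^2\Lambda\le75\Lambda$. $\square$

**Proof of Proposition 3.2.** (a) Posterior means lie in the closed convex hull of $K$. By Eq. (7), $z-y$ lies in $S=\tau\,\overline{\operatorname{conv}}K$. Put
$$G=\mathbb E\sup_{x\in S}\langle x,\xi\rangle\le L\,\mathbb E\sup_{x\in K}\langle x,\xi\rangle.$$
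If $G=0$, then $S$ is a point, and taking $LV$ to be that point gives $\Lambda=0$. Otherwise let $LV$ be the point nearest to $z-y$ in the $\sqrt G$-net from (A3). Then $\iota\le CG$ and $\|e\|^2\le G$. Since $e\in S-S$, we also have $\mathbb E\langle y,e\rangle\le2G$. Thus $\mathbb E\|\tilde y\|^2\le n+5G$, which proves (a).

(b) Let $\|X\|\le B$ and $v_s(u)=\mathbb E[X\mid sX+\xi=u]$. On $[0,s_0]\times\mathbb R^n$, this field is continuous, bounded by $B$, and $s_0B^2$-Lipschitz in $u$. The density $p_s$ of $sX+\xi$ solves $\partial_sp_s+\operatorname{div}(v_sp_s)=0$. The flow $\Phi$ of $v_s$ from $0$ to $s_0$ is therefore a bijection that sends $\gamma$ to $p_{s_0}$.

By Eq. (7), $z_t/\sqrt{1-\bar\alpha_T}$ is an Euler scheme for this flow, so $g(y)\to\Phi(y)$ for every $y$. Both points are within $s_0B$ of $y$, so the convergence also holds in $L^2(\gamma)$. Couple $X$ with $y$ so that $\Phi(y)=s_0X+\xi$, and take $LV=s_0X$. Then $\iota=\mathrm{MI}(X;s_0X+\xi)$ and $\mathbb E\|\tilde y\|^2\to n$.

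The last inequality is the usual covering bound. Let $\bar X$ be the center of the first ball containing $X$. The chain rule and (A1) give
$$\iota\le\log N+\tfrac12s_0^2\,\mathbb E\|X-\bar X\|^2\le\log N+\tfrac12.\qquad\square$$

**Proof of Theorem 3.3.** The upper bound in Eq. (5) is Lemma B.1. For the lower bound, we find a second image whose pattern is nearly $-w$ and whose distance from $z$ is nearly preserved by $\Psi$. We then show that the attack points nearly at that image.

*Step 1: a nearly preserved distance.* Let $Q=\mathrm{Id}-2M$, which is orthogonal, and apply Lemma C.1 with $y^*=Qy$. Then
$$y-y'=2My-\zeta,\qquad y'-y=2My'+Q\zeta. \tag{8}$$
Since $z-z'=(y-y')+(e-e')$, Lemma B.1 gives
$$0\le\Gamma_M:=\|z-z'\|^2-\|y-y'\|^2=\|e-e'\|^2+2\langle e,y-y'\rangle+2\langle e',y'-y\rangle.$$
Insert Eq. (8) and recall that $(y',e')$ has the law of $(y,e)$. By Cauchy–Schwarz,
$$0\le\mathbb E\Gamma_M\le4\varepsilon^2+8\,\mathbb E\langle e,My\rangle+4\varepsilon\sqrt{8\iota}. \tag{9}$$

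Eq. (9) also holds for the projection $\mathrm{Id}-M$, with its own $y'$. Add the two inequalities and discard $\mathbb E\Gamma_{\mathrm{Id}-M}\ge0$. Since
$$2\,\mathbb E\langle e,y\rangle=\mathbb E\|\tilde y\|^2-n-\varepsilon^2\le2\Delta-\varepsilon^2,$$
Eq. (3) yields
$$\mathbb E\Gamma_M\le4\varepsilon^2+8\Delta+8\varepsilon\sqrt{8\iota}\le104\Lambda+8\Delta.$$
By Eq. (8), the quantity
$$\Gamma:=\|z-z'\|^2-\|M(y-y')\|^2=\Gamma_M+\|(\mathrm{Id}-M)\zeta\|^2$$
is nonnegative and satisfies $\mathbb E\Gamma\le112\Lambda$.

*Step 2: the direction of the attack.* Put $q=z-z'-2a$. If $a=w$, then $q=e-e'-\zeta$. If $a=M\tilde y$, then $q=Qe-e'-\zeta$. In both cases
$$\mathbb E\|q\|^2\le(6+\sqrt8)^2\Lambda\le78\Lambda.$$
Define $\Xi=\Gamma+\frac32\|q\|^2$, so that $\mathbb E\,\Xi\le230\Lambda$.

*Step 3: the displacement.* Let $\ell=\|a\|$, $u=a/\ell$ and $p=z-ca=L(x_0+\delta)$. If $\|q\|>\ell$, then $\Xi/\ell\ge c\ell=L\|\delta\|$ and the claim is trivial. Otherwise
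$$\|z-z'\|\ge2\ell+\langle q,u\rangle\ge\ell.$$
Let $A=(2-c)\ell\ge\ell/2$, so that $p-z'=Au+q$. The arithmetic–geometric mean inequality gives
$$\|p-z'\|\le\frac{A^2+\|Au+q\|^2}{2A}=A+\langle q,u\rangle+\frac{\|q\|^2}{2A}\le\|z-z'\|-c\ell+\frac{\|q\|^2}{\ell}.$$
Also,
$$\|z-z'\|-\|M(y-y')\|\le\frac{\Gamma}{\|z-z'\|}\le\frac\Gamma\ell.$$
Since $M\Psi$ is 1-Lipschitz and $\Psi(z')=y'$,
$$\|M\Psi(p)-w\|\ge\|M(y-y')\|-\|p-z'\|\ge c\ell-\frac{\Gamma+\|q\|^2}{\ell}.$$
This proves Eq. (5).

*Step 4: the radius.* Take $a=w$. On the event $R+\Xi/\|w\|<\frac32\|w\|$, Eq. (5) gives
$$R\le L\rho\le R+\Xi/\|w\|.$$
Now $\|w\|/\sqrt m\to1$ in probability, and $\Xi=O_P(\Lambda)$ by Markov's inequality. The event therefore has probability tending to one, and Eq. (6) follows. $\square$

**Proof of Corollary 3.4.** The vector $v=f^{-1}(x_0+\delta)-y$ is independent of $M$, and the detection error is $\|Mv\|$. Given $v\ne0$, the ratio $\|Mv\|^2/\|v\|^2$ has mean $m/n$ and variance at most $2m/n^2$. Hence
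$$\|Mv\|=(1+o_P(1))\sqrt{m/n}\,\|v\|.$$
Part (a) follows from $\|v\|\le L\|\delta\|$. For (b), Eq. (3) gives $\|\tilde y\|=(1+o_P(1))\sqrt n$. Theorem 3.3, applied with the full mask and $a=\tilde y$, then gives $\|v\|=(c+o_P(1))\sqrt n$. $\square$

**Proof of Theorem 3.5.** The lower bound follows from $\|\hat w(x_0+\delta)-w\|\le r+L\|\delta\|$.

For the upper bound, Eq. (7) shows that $p-\Psi(p)\in\tau\,\overline{\operatorname{conv}}K$ for every $p$. Hence, for $t>0$,
$$\langle\hat w(x_0+t\omega)-w,\omega\rangle\ge\langle Lx_0-w,\omega\rangle+Lt-\tau\sup_{x\in K}\langle x,\omega\rangle.$$
Since $\mathbb E\omega=0$, $b\ge0$ and $\tau\le L$, the right side has mean at least $L(t-b)$. So for every $t>R/L+b$, some perturbation $t\omega$ is rejected. $\square$

**Proof of Theorem 3.7.** Let $B_1,\dots,B_N$ be the balls.

(a) Let $S_j$ be the closure of the set of patterns $w$ over all pairs $(w,\mathbf I)$ with $\mathbf I\in B_j$, $\|\hat w(\mathbf I)-w\|\le r$ and $\rho>2d$. For two such pairs $(w,\mathbf I)$ and $(w',\mathbf I')$, the images are within $2d$ of each other. Hence
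$$\|w-w'\|\le\|w-\hat w(\mathbf I')\|+\|\hat w(\mathbf I')-w'\|\le R+r.$$
By (A4), $S_j$ has volume at most $(2\pi e/m)^{m/2}((R+r)/2)^m$. On $\{\|w\|^2\ge(1-\epsilon)m\}$, the Gaussian density is at most $(2\pi)^{-m/2}e^{-(1-\epsilon)m/2}$. The product of these bounds is $(e^\epsilon(R+r)^2/4m)^{m/2}$. Summing over $j$ and using (A6) proves (a).

(b) The attacker computes $w=\hat w(\mathbf I)$ and independently draws $\beta$, the first coordinate of a uniform point of $S^{m-1}$. It looks for an image $\mathbf I'$ within $2d$ of $\mathbf I$ at which
$$\phi(\mathbf I')=\langle\hat w(\mathbf I'),w\rangle-\beta\,\|\hat w(\mathbf I')\|\,\|w\|$$
vanishes. These zeros form a compact set, and the attacker outputs its lexicographically first point. If there is no zero, the attack *fails* and outputs $\mathbf I$.

We first bound the probability of failure. Almost surely $\phi(\mathbf I)>0$, so failure and continuity imply that $\phi>0$ on the whole ball of radius $2d$. Fix $\beta\ge-\epsilon$. The directions $w/\|w\|$ of the failing images in $B_j$ then have pairwise inner products at least $-\epsilon$. Their closure has angular diameter at most $2\varphi$, where $\sin^2\varphi=(1+\epsilon)/2$. The direction of $w$ is uniform and independent of $\beta$. By (A4) and (A6),
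$$\mathbb P(\text{failure})\le\eta+e^{-\epsilon^2m/2}+N\Big(\frac{1+\epsilon}2\Big)^{(m-1)/2}.$$

Now suppose that the attack succeeds. If $\hat w(\mathbf I')=0$, the image is rejected. Otherwise, condition on $(k,w^\circ,w,\mathbf I,\beta)$. The matrix $U$ is then uniform among the orthogonal maps that send $w^\circ$ to $w$. So $U^\top\hat w(\mathbf I')/\|\hat w(\mathbf I')\|$ is uniform on the latitude
$$\{u\in S^{m-1}:\ \langle u,w^\circ\rangle=\beta\|w^\circ\|\}.$$
The probability of success followed by acceptance is thus at most the expected fraction of this latitude that lies in $A_k$. Averaging the latitude over $\beta$ gives the uniform measure on the sphere, so this expectation is at most $p_0$. Adding the probability of failure completes the proof. $\square$
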